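# The cost of Poissonization in universal compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Redundancy over large alphabets is usually computed after replacing the block length $n$ by a Poisson random variable. We determine the error of this step. For an envelope $f$, let $d_n=\sum_i\min\{1,nf_i\}$. The largest error among classes bounded by $f$ is $\Theta(d_n^{3/2}/n)$ for expected redundancy and $\Theta(d_n/\sqrt n+d_n^2/n)$ for worst-case redundancy. Thus Poisson sampling is accurate to $o(1)$ for every class under a power law $i^{-\alpha}$ exactly when $\alpha>3/2$ and $\alpha>2$, respectively. The first formula rests on a new, tight inequality for exchangeable sequences. For arbitrary classes we characterize, to within two bits, how redundancy can depend on the block length.**

## I. Introduction

A universal code must compress well under every distribution in a class $\mathcal P$. Identifying codes with distributions $Q$ on a countable alphabet, the worst-case and expected redundancies of $\mathcal P$ are
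$$\hat R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\sup_x\log\frac{P(x)}{Q(x)},\qquad \bar R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}D(P\|Q).$$
Logarithms are natural. Let $\mathcal P^t$ be the corresponding class of i.i.d. distributions on sequences of length $t$, and write $\hat R_t=\hat R(\mathcal P^t)$ and $\bar R_t=\bar R(\mathcal P^t)$.

On large alphabets these quantities are hard to evaluate because symbol counts are dependent. A Poisson block length makes the counts independent. This device has been applied to patterns [6], large finite alphabets [7] and unordered power laws [8]. Acharya, Jafarpour, Orlitsky and Suresh [1], [2] stated it as a reduction for arbitrary classes, and used it to find the redundancy of the envelope classes introduced in [3].

Each application must return from Poisson length to fixed length. For polynomially growing redundancy, the known general reductions leave an unbounded uncertainty once the growth exponent exceeds $1/3$. We find the true accuracy of the reduction, both under a given envelope and for unrestricted classes.

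Throughout, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise, and $C_0$ is a sufficiently large absolute constant.

## II. Poisson model

Let $N_\lambda$ be Poisson with mean $\lambda$, with probabilities $\mathrm{poi}(\lambda,t)$. The class $\mathcal P^{\mathrm{poi}(\lambda)}$ describes $N_\lambda$ independent samples from a member of $\mathcal P$. Put $N=N_n$ and $\beta_n=\mathrm{poi}(n,n)$. Then
$$\beta_n\asymp n^{-1/2},\qquad \beta_n\le(2\pi n)^{-1/2},\qquad \mathbb E(n-N)_+=n\beta_n .$$
When the relevant redundancy is finite, the *Poissonization errors* are
$$\bar\Delta_n(\mathcal P)=\bar R_n-\bar R(\mathcal P^{\mathrm{poi}(n)}),\qquad \hat\Delta_n(\mathcal P)=\hat R(\mathcal P^{\mathrm{poi}(n)})-\hat R_n .$$

### A. Standard properties

Let $\hat P(x)=\sup_{P\in\mathcal P}P^t(x)$ for a sequence $x$ of length $t$, and let $S_t=\sum_x\hat P(x)$. Given a prior on $\mathcal P$, draw $P$ from it and then draw $X_1,X_2,\dots$ i.i.d. from $P$. Define
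$$I(t)=I(P;X_1^t),\qquad q_t=\mathbb E[P\mid X_1^t],\qquad L_t=D(P\|q_t).$$

*Lemma 1:*

1) ([4], [2]) $\hat R_t=\log S_t$ is nondecreasing, and $\hat R(\mathcal P^{\mathrm{poi}(\lambda)})=\log\mathbb E S_{N_\lambda}$.

2) ([5]) $\bar R_t=\sup I(t)$ and $\bar R(\mathcal P^{\mathrm{poi}(\lambda)})=\sup\mathbb E I(N_\lambda)$, where the suprema are over finitely supported priors.

3) The increment $b_t=I(t+1)-I(t)=\mathbb EL_t$ is the least expected divergence from $P$ of any randomized estimate based on $X_1^t$. By the chain rule,
$$\kappa_t:=b_t-b_{t+1}=I(X_{t+1};X_{t+2}\mid X_1^t)\ge0 .$$

4) For either redundancy $R$, mixing two codes gives $e^{R(\mathcal A\cup\mathcal B)}\le e^{R(\mathcal A)}+e^{R(\mathcal B)}$.

### B. Arbitrary classes

Call a nonnegative sequence $(a_t)_{t\ge1}$ *admissible* if $a_t$ is nondecreasing and $a_t/t$ is nonincreasing. Up to two bits, these are the only constraints on redundancies at different lengths.

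*Theorem 2:* For every class, $(\bar R_t)$ and $(\hat R_t)$ are admissible. Conversely, for every admissible and eventually constant $(a_t)$, some class on a finite alphabet satisfies
$$a_t-\log4\le\bar R_t\le\hat R_t\le a_t+\log3\qquad\text{for all }t\ge1 .$$

This gives the best comparison in terms of the redundancy alone.

*Corollary 3:* For every class, with $h=\hat R_n/n$,
$$0\le\bar\Delta_n\le\beta_n\bar R_n,\qquad -\beta_n\hat R_n\le\hat\Delta_n\le n(e^h-1-h)+\min\{\log2,\ \beta_n\hat R_n\}.$$
Both upper bounds are tight to within one bit.

Each error therefore vanishes when the corresponding redundancy is $o(\sqrt n)$. Above this level, changing or combining Poisson means cannot in general repair the error.

*Theorem 4:* Let $C_0\le R\le n$. For either measure, there are two classes with length-$n$ redundancy at most $2R$ whose Poisson redundancies differ by $O(1)$ at every mean $\lambda>0$. Their length-$n$ redundancies differ by at least $cR/\sqrt n-O(1)$ in the expected case and $cR^2/n-O(1)$ in the worst case, for an absolute $c>0$.

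## III. Related work and new results

*Definition 5:* An envelope is a summable sequence $f_i\in[0,1]$ with $\sum_if_i>1$. Its class $\mathcal P_f$ consists of all distributions with $p_i\le f_i$ for every $i$. Its *effective alphabet size* is
$$d_n=\sum_i\min\{1,nf_i\}.$$
Let $\ell$ be the least integer with $f_1+\dots+f_\ell\ge1$.

Every class of finite worst-case redundancy lies under an envelope, since $\sum_i\sup_Pp_i=S_1$. The sequence $d_n$ is nondecreasing, and $d_n/n$ decreases to zero.

For worst-case redundancy, [1] compares length $n$ with the means $n$ and $(1-\epsilon)n$, with a loss of one bit. In [2, Theorem 14] the second mean is improved to $n-3\sqrt{n\hat R_n}$, with $\hat R_n$ in bits. For expected redundancy, [8, Lemma 3] loses a factor of two, and [9, Proposition 9] uses the means $n\pm n^{2/3}$. For a redundancy $R$ growing as a power of $n$, the shifts in [2] and [9] leave uncertainties of order $R^{3/2}/\sqrt n$ and $R/n^{1/3}$.

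Analytic depoissonization [10] is more precise, but needs complex growth estimates for the class at hand. Mutual information as a function of the Poisson mean is studied for finite channels in [18]. Statistical equivalence of the two sampling models [11]–[13] controls bounded losses, which do not include redundancy.

Our main result gives the order of both errors.

*Theorem 6:* For every envelope $f$ and every $n$ with $2\ell+C_0\le d_n\le n$,
$$\sup_{\mathcal P\subseteq\mathcal P_f}\bar\Delta_n(\mathcal P)\asymp\frac{d_n^{3/2}}{n},\qquad\quad \sup_{\mathcal P\subseteq\mathcal P_f}|\hat\Delta_n(\mathcal P)|\asymp\frac{d_n}{\sqrt n}+\frac{d_n^2}{n}.$$
The upper bounds require only $d_n\le n$.

The resulting thresholds also hold for classes that do not depend on $n$.

*Corollary 7:* Let $f$ have infinite support.

1) $\bar\Delta_n(\mathcal P)\to0$ for every $\mathcal P\subseteq\mathcal P_f$ if and only if $d_n=o(n^{2/3})$.

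2) $\hat\Delta_n(\mathcal P)\to0$ for every $\mathcal P\subseteq\mathcal P_f$ if and only if $d_n=o(n^{1/2})$.

The table lists the orders of the largest errors for the standard envelopes. Constants may depend on $c$ and $\alpha$.

| Envelope | $d_n$ | Expected | Worst case |
|---|---|---|---|
| $k$ symbols, $C_0+2\le k\le n$ | $k$ | $k^{3/2}/n$ | $k/\sqrt n+k^2/n$ |
| $\min\{1,ci^{-\alpha}\}$, $\alpha>1$ | $n^{1/\alpha}$ | $n^{3/(2\alpha)-1}$ | $n^{1/\alpha-1/2}+n^{2/\alpha-1}$ |
| $\min\{1,ce^{-\alpha i}\}$ | $\log n$ | $(\log n)^{3/2}/n$ | $(\log n)/\sqrt n$ |

For $k=o(n)$, the two sampling models are asymptotically equivalent as statistical experiments, by the bounds of [14], [15]. Yet their expected redundancies can differ by an unbounded amount once $k\gg n^{2/3}$.

The exponent $3/2$ comes from the following inequality.

*Theorem 8:* If $d_n\le n/2$, every prior on $\mathcal P_f$ satisfies
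$$I(X_{n+1};X_{n+2}\mid X_1^n)\lesssim\frac{d_n^{3/2}}{n^2}.$$
If also $d_n\ge2\ell+C_0$, some prior attains this order.

By de Finetti's theorem, this covers every infinite exchangeable sequence on $k\le n/2$ symbols. The averaging argument behind pinning lemmas [16], [17] gives $O(k/n^2)$ for most lengths between $n/2$ and $n$. At a prescribed length, the dependence can be larger by a factor of order $\sqrt k$, and by no more.

When likelihood ratios are bounded, the redundancy itself replaces the alphabet size.

*Theorem 9:* Suppose that $P(x)\le BP'(x)$ for all $P,P'\in\mathcal P$ and all $x$. If $\bar R_n\le R$ with $R\ge1$, then $\bar\Delta_n\le C_BR^{3/2}/n$, where $C_B$ depends only on $B$. This order is attained with $B=2$ whenever $C_0\le R\le n$.

*Remark:* We do not determine the leading constants in Theorem 6, and a particular class may have smaller error than the worst class under its envelope. Theorem 4 is proved for unrestricted classes only.

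## IV. Proofs

### A. Proof of Theorem 2

Each function $I(t)$ is concave and nondecreasing, with $I(0)=0$. It is therefore admissible, and so is the supremum $\bar R_t$. This part is classical.

For a sequence $y$ of length $t+1$, let $y_{-j}$ omit its $j$th symbol. Since $P^{t+1}(y)=\prod_jP^t(y_{-j})^{1/t}$,
$$S_{t+1}\le\sum_y\prod_{j=1}^{t+1}\hat P(y_{-j})^{1/t}\le\Big(\sum_x\hat P(x)\Big)^{(t+1)/t}.$$
The second step is the Loomis–Whitney inequality [19], valid for any nonnegative function in place of $\hat P$. Thus $\hat R_t$ is admissible.

For the converse, let $\mu$ be the law of $M$ independent bits, each equal to one with probability $e^{-h}$. Let $\mathcal B(h,M)$ consist of the $M$ distributions $\mu(\,\cdot\mid\text{bit }\theta\text{ is one})$. Each is at most $e^h\mu$.

Under the uniform prior, the posterior is uniform on the indices whose bit was one in every sample. Their expected number is at most $1+Me^{-ht}$. By Jensen's inequality,
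$$\min\{ht,\log M\}-\log2\le I(t)\le\hat R_t\le\min\{ht,\log M\}.\tag{1}$$

For each integer $j\ge1$ with $j\log2\le\max_ta_t$, let $n_j$ be the least $t$ with $a_t\ge j\log2$, and put $h_j=(j\log2)/n_j$. Take the bits of all the classes $\mathcal B(h_j,2^j)$ together, independently, with joint law $\mu$. Our class consists of $\mu$ and of $\mu$ conditioned on any single bit being one.

Fix $t$. If $j\log2>a_t$, then $n_j>t$ and $h_j\le a_{n_j}/n_j\le a_t/t$. For these members, and for $\mu$, we have $P^t\le e^{a_t}\mu^t$. There are fewer than $2e^{a_t}$ other members, so $S_t\le3e^{a_t}$.

For the lower bound take $j=\lfloor a_t/\log2\rfloor$, the case $j=0$ being trivial. Then $n_j\le t$, and (1) gives $\bar R_t\ge(j-1)\log2\ge a_t-\log4$. ∎

### B. Proof of Corollary 3

Concavity and monotonicity give $\mathbb EI(N)\le I(n)$ and $I(N)\ge I(n)\min\{1,N/n\}$. These prove the bounds on $\bar\Delta_n$. By Jensen's inequality and admissibility, $\hat\Delta_n\ge\mathbb E(\hat R_N-\hat R_n)\ge-\beta_n\hat R_n$.

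Suppose that $\hat R_t\le\hat R_n+h(t-n)_+$ for all $t$. Using $e^{x_+}\le e^x+\min\{1,(-x)_+\}$, we get
$$\hat\Delta_n\le\log\mathbb Ee^{h(N-n)_+}\le n(e^h-1-h)+\min\{\log2,\ hn\beta_n\}.\tag{2}$$
Theorem 2 allows $h=\hat R_n/n$.

For tightness, (1) shows that $\mathcal B(h,M)$ with $hn=\log M$ has $\bar\Delta_n\ge\beta_n\bar R_n-\log2$. Also, $\mathcal B(h,M)$ has $S_t=e^{ht}\big(1-(1-e^{-ht})^M\big)$. As $M\to\infty$, this gives $\hat R_n\to hn$ and $\hat\Delta_n\to n(e^h-1-h)$. ∎

### C. Proof of Theorem 4

*Worst case.* Let $m=\lfloor R/4\rfloor$ and $g=Rm/(8n)$. Apply Theorem 2 to the admissible sequences
$$a_t=R\min\{2,\max\{1,t/n\}\},\qquad a'_t=\max\big\{a_t,\ (R+g)\min\{1,t/n\}\big\},$$
with $a_0=a_0'=0$. They differ by $g\asymp R^2/n$ at $n$, and agree unless $|t-n|\le m/8$. In that window,
$$a_{t-m}+a_{t+m}\ge2R+\frac{7Rm}{8n}\ge2a'_t+\frac{2m^2}{n}$$
and, for every $\lambda$,
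$$\frac{\mathrm{poi}(\lambda,t-m)\,\mathrm{poi}(\lambda,t+m)}{\mathrm{poi}(\lambda,t)^2}\ge\Big(1-\frac mt\Big)^m\ge e^{-2m^2/n}.$$
So $\mathrm{poi}(\lambda,t)e^{a'_t}$ is at most the average of the two numbers $\mathrm{poi}(\lambda,t\pm m)e^{a_{t\pm m}}$. Summing over $t$,
$$\mathbb Ee^{a_{N_\lambda}}\le\mathbb Ee^{a'_{N_\lambda}}\le2\,\mathbb Ee^{a_{N_\lambda}},$$
and Lemma 1 gives the claim.

*Expected case.* Round $R$ down so that $e^R$ is an integer, and let $\mathcal A=\mathcal B(R/n,e^R)$. By (1), its Poisson redundancy is at most $F(\lambda)=R\,\mathbb E\min\{1,N_\lambda/n\}$. This function is concave and increasing, with $F(0)=0$ and $F(n)=R':=(1-\beta_n)R$.

Let $\mathcal C$ be the union of $\lceil e^{R'}\rceil$ point masses and $\mathcal B(R'/n,M)$, with $M$ very large.

For $\lambda\le n$, considering $\lambda\ge\log n$ and $\lambda<\log n$ separately,
$$F(\lambda)\le\min\{R',R\lambda/n\}\le R'(1-e^{-\lambda})+1 .$$
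This is at most the Poisson redundancy of the point masses plus one. For $\lambda\ge n$, we have $F(\lambda)\le\min\{R,R'\lambda/n\}$. By (1), this is at most the Poisson redundancy of $\mathcal B(R'/n,M)$ plus $O(1)$.

By part 4 of Lemma 1, $\mathcal C$ and $\mathcal C\cup\mathcal A$ have Poisson redundancies within $O(1)$ at every mean. At length $n$, their redundancies are at most $R'+O(1)$ and at least $R-\log2$, respectively. ∎

### D. Expected redundancy: upper bounds in Theorems 6, 8 and 9

Since $I(u)=ub_0-\sum_t\kappa_t(u-t-1)_+$,
$$I(n)-\mathbb EI(N)=\sum_{t\ge0}\omega_t\kappa_t,\qquad\omega_t=\mathbb E(N-t-1)_+-(n-t-1)_+\ge0 .\tag{3}$$
The weights sum to $\frac12\mathbb E[N(N-1)]-\frac12n(n-1)=n/2$. For $t<n/2$, the Poisson tail bound gives $\omega_t=\mathbb E(t+1-N)_+\le ne^{-n/8}$. Since $\sum_t\kappa_t\le I(1)$,
$$I(n)-\mathbb EI(N)\le\frac n2\sup_{t\ge n/2}\kappa_t+ne^{-n/8}I(1).\tag{4}$$

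We bound $\kappa_t$ by giving the Bayes predictor one artificial sample. The manufacture of such samples is taken from [12], [14], [15]. Here it is combined with a second-moment bound on the predictor's loss that holds for every prior.

*Lemma 10:* Suppose that a randomized map, not depending on $P$, takes $X_1^t$ to a sequence $Y$ of length $t+1$, or fails. For every $P$, suppose that it fails with probability at most $\delta$, and that the subprobability law of $Y$ has a density $Z$ with respect to $P^{t+1}$ with $\mathbb E_{P^{t+1}}(Z-1)^2\le\epsilon^2$. Then
$$\kappa_t\le\epsilon\|L_{t+1}\|_2+\sqrt\delta\,\|L_t\|_2 .$$

*Proof:* Predict with $q_{t+1}$ evaluated at $Y$, or with $q_t$ on failure. This estimate uses only $X_1^t$, so
$$b_t\le\mathbb E[ZL_{t+1}]+\mathbb E[L_t;\text{failure}].$$
Subtract $b_{t+1}=\mathbb EL_{t+1}$ and apply Cauchy–Schwarz to both terms. ∎

*Lemma 11:* For every prior on $\mathcal P_f$ and every $t\ge1$, $\|L_t\|_2\lesssim d_t/t$.

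*Proof:* Write $L_t=\sum_i\phi(p_i,q_t(i))$, where $\phi(p,q)=p\log(p/q)-p+q\ge0$. Fix $i$, and put $p=p_i$ and $q=q_t(i)$. We have
$$\phi(p,q)\lesssim(\sqrt p-\sqrt q)^2\big(1+\log_+(p/q)\big),$$
because the ratio of the two sides is a continuous function of $p/q$ with finite limits at $0$, $1$ and $\infty$.

As $q$ is the conditional mean of $p$, we have $\mathbb E[p/q]\le1$, with $0/0=0$. Hence $\Pr(\log(p/q)>x)\le e^{-x}$, and Hölder's inequality gives
$$\|\phi(p,q)\|_2\lesssim\|(\sqrt p-\sqrt q)^2\|_4 .$$
The last norm is at most $f_i$. We show that it is also $O(1/t)$.

Let $m$ be the count of symbol $i$, and let $\lambda=tp$. If $\lambda\ge1$, then $(\sqrt m-\sqrt\lambda)^2\le(m-\lambda)^2/\lambda$, and the eighth central moment of $m$ given $P$ is $O(\lambda^4)$. If $\lambda<1$, then $(\sqrt m-\sqrt\lambda)^2\le\max\{m,1\}$, and $m$ has a bounded fourth moment. Thus
$$\big\|(\sqrt p-\sqrt{m/t})^2\big\|_4\lesssim1/t .$$
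The function $x\mapsto(\sqrt x-\sqrt{m/t})^2$ is convex. By conditional Jensen, the same bound holds with $q$ in place of $p$. Combining the two gives $\|\phi(p,q)\|_2\lesssim\min\{f_i,1/t\}$. Now sum over $i$ by Minkowski's inequality. ∎

*Theorem 8.* Let $d=d_n\le n/2$ and $t\ge n/2$. The set $A=\{i:f_i>1/n\}$ has at most $d$ elements, and $\rho=P(A)\ge1-d/n\ge1/2$.

Choose uniformly one of the samples that lie in $A$, failing if there is none. Insert a copy of it at a uniformly random position. The failure probability is at most $2^{-t}$.

Consider an output with counts $m_i$, and put $V=\sum_{i\in A}m_i$. Its density $Z$ is zero if $V\le1$. Otherwise, summing over the position of the copy,
$$Z=\frac{V}{(t+1)\rho}\,U,\qquad U=\sum_{i\in A:\,p_i>0}\frac{m_i(m_i-1)}{V(V-1)}\cdot\frac{\rho}{p_i}.$$

Under $P^{t+1}$ and given $V$, the variable $U$ averages $\rho\,\mathbf 1\{x=y\}/p_x$ over the pairs of samples in $A$. This kernel has conditional mean one given either argument, so different pairs are uncorrelated. Its second moment is at most $|A|$. Hence $U$ has mean one and variance at most $2|A|/(V(V-1))$.

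Since $V$ is binomial with parameters $t+1$ and $\rho$,
$$\mathbb E(Z-1)^2\le\frac{4|A|}{(t+1)^2\rho^2}+\frac{1-\rho}{(t+1)\rho}+\frac{t+2}{2^{t+1}}\lesssim\frac d{n^2}.$$
Also $d_t/t\le2d/n$. Lemmas 10 and 11 now give
$$\kappa_t\lesssim d^{3/2}/n^2\qquad\text{for all }t\ge n/2.\tag{5}$$

*Theorem 6.* If $d\le n/2$, use (4) and (5), with $I(1)\le\log\sum_if_i\le d$. If $n/2<d\le n$, Lemma 12 below gives $\bar R_n\le\hat R_n\le\log\binom{3n}{n}\lesssim n$. Corollary 3 then gives $\bar\Delta_n\lesssim\sqrt n\asymp d^{3/2}/n$.

*Theorem 9.* In this argument constants depend on $B$. We may assume $n\ge16$. Fix $\mu\in\mathcal P$ and let $\|P-Q\|^2=\sum_x(P(x)-Q(x))^2/\mu(x)$. On the convex hull of $\mathcal P$, this is within constant factors of the KL, $\chi^2$ and squared Hellinger divergences.

Let $u=\lfloor n/8\rfloor$. Average the $u$ successive predictions of a length-$u$ code with redundancy at most $2R$. By convexity, this estimate has expected divergence at most $2R/u$, as in [21]. Replacing it by a nearly closest member of $\mathcal P$ in Hellinger distance gives $\tilde P\in\mathcal P$ with $\mathbb E\|\tilde P-P\|^2\lesssim R/n$.

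Compute three such estimates from disjoint batches, with errors $e_1,e_2,e_3$, and select a member of the closest pair. Its error is at most three times the median error. The fourth power of the median is at most $\sum_{a<b}e_a^2e_b^2$, so the selected estimate has fourth-moment error $O(R^2/n^2)$.

By conditional Jensen and the triangle inequality, the same bound holds for $q_t$ whenever $t\ge n/2$. Hence $\|L_t\|_2\lesssim R/n$ for these $t$.

Finally, draw one symbol from the estimate $\tilde P$ of the first batch, and insert it uniformly among the other $t-u$ samples. The density $Z$ is the average of $\tilde P/P$ over the last $t-u+1$ positions, so
$$\mathbb E(Z-1)^2=\frac{\mathbb E\chi^2(\tilde P\|P)}{t-u+1}\lesssim\frac R{n^2}.$$
Lemma 10 and (4), with $I(1)\le R$, complete the proof. ∎

### E. Worst-case redundancy: upper bound in Theorem 6

*Lemma 12:* For every $\mathcal P\subseteq\mathcal P_f$ and $u\ge1$, $S_u\le(1+2d_u/u)\,S_{u-1}$.

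*Proof:* Let $g_i=\min\{1,2uf_i\}$ and $g=\sum_ig_i\le2d_u$. Extend a sequence $x$ of length $u-1$ by symbol $i$ with probability $(m_i(x)+g_i)/(u-1+g)$, where $m_i$ denotes the count of $i$. Since $\hat P$ is invariant under permutations,
$$S_{u-1}=\sum_y\ \sum_{i:\,m_i\ge1}\frac{m_i}{u}\cdot\frac{m_i-1+g_i}{u-1+g}\,\hat P(y\setminus i).$$
Here $y$ has length $u$ and counts $m_i$, and $y\setminus i$ omits one occurrence of $i$.

Fix $P\in\mathcal P$ with $P^u(y)>0$, and put $\lambda_i=up_i$. Then $\hat P(y\setminus i)\ge P^u(y)/p_i$. For $m_i\ge1$,
$$\frac{m_i(m_i-1+g_i)}{\lambda_i}\ge2m_i-\lambda_i .$$
If $g_i=1$, this is $(m_i-\lambda_i)^2\ge0$. Otherwise it follows from $g_i\ge2\lambda_i$.

The right sides sum to at least $u$. So the inner sum above is at least $uP^u(y)/(u-1+g)$. Take the supremum over $P$ and sum over $y$. ∎

Let $d=d_n\le n$. For $u\ge n$, the increments of $\hat R_u$ are at most $h=2d/n\le2$. Thus (2) gives $\hat\Delta_n\lesssim d^2/n+d/\sqrt n$. In the other direction, Jensen's inequality gives
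$$-\hat\Delta_n\le\mathbb E(\hat R_n-\hat R_N)\le\sum_{u=1}^n\frac{2d}{u}\Pr(N<u)\le4d\beta_n+2dne^{-n/8}\lesssim\frac d{\sqrt n}.\qquad∎$$

### F. Expected redundancy: lower bounds in Theorems 6, 8 and 9

We first reduce to a finite alphabet. Let $d=d_n\ge2\ell+4$. Divide the symbols after $\ell$ into consecutive groups, closing a group as soon as its envelope mass reaches $2/n$. Each group contributes at most three to $d$, and the remainder at most two. So there are at least $d/6$ groups.

Now take any class on $\{0,1,\dots,k\}$ with $k\le d/6$ and $p_j\le2/n$ for $j\ge1$. Spread $p_0$ over the first $\ell$ symbols and $p_j$ over group $j$, in proportion to $f$. This embeds the class in $\mathcal P_f$ and changes no redundancy or mutual information.

The next lemma gives the lower bounds, with $K=\lfloor d/12\rfloor$ for Theorems 6 and 8, and $K=\lfloor R/2\rfloor$ for Theorem 9. It places the decoding threshold of a random linear code at length $n$. The width of that threshold is estimated by the usual random-coding and dispersion argument; see [22].

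*Lemma 13:* For sufficiently large $K\le n/2$, there is a class on $\{0,\dots,2K\}$ with at most $2^K$ members, likelihood ratios at most two, and $p_j\le1/n$ for $j\ge1$, such that $\bar\Delta_n\gtrsim K^{3/2}/n$. There is also such a class with a prior for which $\kappa_n\gtrsim K^{3/2}/n^2$.

*Proof:* Label the nonzero symbols by $[K]\times\mathbb F_2$. For $v\in\mathbb F_2^K$ and $0<\eta\le1$, set
$$P_{v,\eta}(j,v_j)=\frac{2\eta}{3n},\qquad P_{v,\eta}(j,v_j+1)=\frac{\eta}{3n},\qquad P_{v,\eta}(0)=1-\frac{\eta K}n .$$
For a binary $K\times s$ matrix $G$, consider the class $\{P_{Gz,\eta}:z\in\mathbb F_2^s\}$. Adding a codeword permutes the alphabet, and these permutations act transitively on the class. All members therefore have the same divergence from the uniform mixture. So the uniform prior attains the expected redundancy at both fixed and Poisson length.

*The full cube.* Take $\eta=1$, $t\le n$ and $v$ uniform on $\mathbb F_2^K$. Let $J(t)$ be the mutual information and $Q$ the law of the samples. Each position $j$ is unseen with probability at least $1/4$, and then $v_j$ is still uniform. Hence, for an absolute $\gamma>0$,
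$$J(t+1)-J(t)\ge\gamma K/n .$$

Under $P_{0,1}$, the variable $\imath=\log\big(P_{0,1}^t(X_1^t)/Q(X_1^t)\big)$ has mean $J(t)$. Deleting one sample changes it by at most $\log2$, and does not change it if that sample is $0$. By the Efron–Stein inequality [20], its variance is at most the sum of the expected squares of these changes. Thus $\operatorname{Var}\imath\le K$.

*A random code.* Let $t_0=\lfloor n/2\rfloor$, $s=\lceil J(t_0)/\log2\rceil$ and $r=s\log2$. Let $I^*(t)$ be the mutual information of the code at $\eta=1$, averaged over a uniformly random $G$. Define $b^*_t$ and $\kappa^*_t$ from $I^*$ as in Lemma 1.

For $z\ne0$, the vector $Gz$ is uniform. Jensen's inequality therefore gives
$$I^*(t)\ge r-\mathbb E\log(1+e^{r-\imath})\ge\mathbb E\min\{\imath,r\}-\log2 .$$
Every member has divergence $J(t)$ from $Q$, so $I^*(t)\le J(t)$. Altogether,
$$\min\{J(t),r\}-2\sqrt K\le I^*(t)\le\min\{J(t),r\}.$$

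Put $w=\lceil6n/(\gamma\sqrt K)\rceil$, which is at most $n/8$ for large $K$. The function $I^*$ increases by at least $4\sqrt K$ on $[t_0-2w,t_0-w]$, and by at most $2\sqrt K$ on $[t_0+w,t_0+2w]$. By concavity,
$$\sum_{|u-t_0|\le2w}\kappa^*_u\ \ge\ b^*_{t_0-2w}-b^*_{t_0+2w}\ \ge\ \frac{2\sqrt K}{w}\ \gtrsim\ \frac Kn.\tag{6}$$

*Moving the threshold to $n$.* The symbol $0$ carries no information, and lowering $\eta$ only thins the other symbols. So the mutual information at parameter $\eta$, averaged over $G$, is $\mathbb EI^*(\mathrm{Bin}(t,\eta))$. The corresponding average of $\kappa_t$ is $\eta^2\,\mathbb E\kappa^*_{\mathrm{Bin}(t,\eta)}$.

Let $n\le t\le n+\sqrt n$ and $|u-t_0|\le2w$. As a function of $\eta$, $(t+1)\Pr(\mathrm{Bin}(t,\eta)=u)$ is a beta density with mean $1/2+O(K^{-1/2})$ and variance at most $1/n$. By Chebyshev's inequality, one interval $H\subseteq[1/4,3/4]$ of length $O(K^{-1/2})$ carries at least half the mass of each of these densities.

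Choose $\eta$ uniformly from $H$. By (6),
$$\mathbb E_{G,\eta}\,\kappa_t\ \gtrsim\ \frac{\sqrt K}{n}\sum_{|u-t_0|\le2w}\kappa^*_u\ \gtrsim\ \frac{K^{3/2}}{n^2}.$$
Taking $t=n$ proves the second claim. By the central limit theorem, $\omega_t\gtrsim\sqrt n$ for $n\le t\le n+\sqrt n$. So (3) gives $\mathbb E_{G,\eta}\bar\Delta_n\gtrsim K^{3/2}/n$, which proves the first. ∎

### G. Worst-case redundancy: lower bound in Theorem 6

We use one class for each term. Both embed in $\mathcal P_f$ as in Section F.

*The term $d^2/n$.* Let $K=\lfloor d/12\rfloor$. For $v\in\{0,1\}^K$, put mass $1/n$ on each $(j,v_j)$ and the rest on $0$. Then $S_t=\mathbb E2^{U_t}$, where $U_t$ is the number of positions seen. The Poisson Shtarkov sum at mean $\lambda$ is therefore $(2-e^{-\lambda/n})^K$.

Take $\lambda=n-K/20$. Raising the mean from $\lambda$ to $n$ increases the logarithm of this sum by at least $K^2/(40en)$. Also $\mathbb ES_{N_\lambda}\ge S_n\Pr(N_\lambda\ge n)$. By Cauchy–Schwarz,
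$$\tfrac14\le\Pr(N\ge n)^2\le\Pr(N_\lambda\ge n)\,e^{(n-\lambda)^2/\lambda}.$$
Since $\lambda\ge n/2$,
$$\hat\Delta_n\ge\Big(\frac1{40e}-\frac1{200}\Big)\frac{K^2}{n}-\log4.\tag{7}$$

*The term $d/\sqrt n$.* Let $k=\lfloor\min\{d/6,\epsilon\sqrt n\}\rfloor$ for a small absolute $\epsilon$. Choosing $C_0$ large ensures $k\ge1$. Put $a=\log2$, and take all distributions with $p_1,\dots,p_k\in\{a/n,2a/n\}$ and the remaining mass on $0$.

For $|x-1|\le1/2$, define
$$\psi(x)=\sum_m\max\{\mathrm{poi}(ax,m),\mathrm{poi}(2ax,m)\}=1+2^{-x}-4^{-x}+ax\,(2^{-x}-2\cdot4^{-x})_+ .$$
Its derivative jumps upward by $a^2/2$ at $x=1$. So there are constants $c_1$, $c_2>0$ and $c_3$ such that
$$\log\psi(x)\ge\log\psi(1)+c_1(x-1)+c_2(x-1)_+-c_3(x-1)^2.\tag{8}$$

We claim that
$$\log S_t=k\log\psi(t/n)+O(k^2/n)\qquad\text{for }|t-n|\le n/2.\tag{9}$$
Let $T=\sum_{j\ge1}m_j$ and $\sigma=\sum_{j\ge1}p_j\le2k/n$. The probability of the counts $(m_j)$ equals $F\prod_{j\ge1}\mathrm{poi}(tp_j,m_j)$, where
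$$F=\frac{t!}{(t-T)!\,t^T}\,e^{t\sigma}(1-\sigma)^{t-T}$$
for $T\le t$, and $F=0$ otherwise. In both cases,
$$1-T^2/t-t(2k/n)^2\le F\le e^{2kT/n}.$$

Thus $S_t/\psi(t/n)^k$ lies between the expectations of these two bounds, when the $m_j$ are i.i.d. with probabilities proportional to the summands of $\psi(t/n)$. That law is dominated by the sum of two Poisson laws with means at most three. Hence $\mathbb ET^2\lesssim k^2$ and $\log\mathbb Ee^{2kT/n}\lesssim k^2/n$, which proves (9).

Restrict $\mathbb ES_N$ to the event $|N-n|\le n/2$, whose complement is exponentially unlikely. Jensen's inequality, (8) and (9) give
$$\hat\Delta_n\ge c_2k\beta_n-O(k^2/n)\gtrsim\frac k{\sqrt n}\gtrsim\min\Big\{1,\frac d{\sqrt n}\Big\}$$
when $\epsilon$ is small enough. The larger of this bound and (7) has order $d/\sqrt n+d^2/n$. ∎

### H. Proof of Corollary 7

Here $d_n\to\infty$ and $d_n=o(n)$, so Theorem 6 applies for all large $n$. Sufficiency follows from its upper bounds.

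Suppose that the condition fails for one of the two measures. Sections F and G then give lengths $n_j\to\infty$ and finite classes $\mathcal P_j\subseteq\mathcal P_f$ whose errors at $n_j$ exceed a fixed positive constant. By Corollary 3, the fixed and Poisson redundancies of $\mathcal P_j$ at $n_j$ are at least $c\sqrt{n_j}$, for some $c>0$.

Pass to a subsequence such that
$$\sum_{i<j}|\mathcal P_i|\le n_j,\qquad \frac{2d_{n_{j+1}}}{n_{j+1}}\le\frac1{n_j},$$
and let $\mathcal P=\bigcup_j\mathcal P_j$.

On the first $\ell$ symbols, all members of $\bigcup_{i>j}\mathcal P_i$ are dominated by one probability distribution. They give any other symbol $x$ probability at most $\min\{f_x,2/n_{j+1}\}$. The one-symbol Shtarkov sum of this union is therefore at most $1+1/n_j$. Its Shtarkov sums at length $n_j$ and at Poisson mean $n_j$ are then at most $e$.

Consequently $\bigcup_{i\ne j}\mathcal P_i$ has redundancy at most $\log(n_j+e)$ in both models. By part 4 of Lemma 1, adding it to $\mathcal P_j$ changes either redundancy by at most $(n_j+e)e^{-c\sqrt{n_j}}$, which tends to zero. So the error of $\mathcal P$ stays bounded away from zero along $(n_j)$. ∎
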